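# A DVORETZKY–KIEFER–WOLFOWITZ INEQUALITY FOR AVERAGES OF RANDOM DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive estimator of a distribution function, built from a nonnegative kernel, is an average of independent random distribution functions. For $n$ identically distributed summands and every $\varepsilon\in(0,1)$, we prove that such an average exceeds its mean somewhere by $\varepsilon$ with probability at most $(1+\varepsilon)(1+1/(4n\varepsilon^2))\exp(-2n\varepsilon^2)$. This gives finite-sample confidence bands for recursive estimators whose bandwidths are evaluated at Poisson arrival times. For independent summands with arbitrary laws, we show that the best constant in the two-sided inequality tends to Massart's value 2 as $n\to\infty$. For $n=1$ it is larger than 2.

## 1. Introduction

Suppose that independent observations $X_1,X_2,\dots$ arrive one at a time from a distribution function $F$. Isogai and Hirose [9] proposed to estimate $F$ by the recursion

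$$F_n(x)=(1-n^{-1})F_{n-1}(x)+n^{-1}K((x-X_n)/h_n),\tag{1.1}$$

which needs no past data. Under conditions on $F$, the integrated kernel $K$ and the bandwidths $h_n$, they proved strong uniform consistency and pointwise asymptotic normality. They also found that recursion need not cost anything to first order in the mean square error. We study the corresponding question for the whole curve at a finite sample size.

For the empirical distribution function, the answer is the inequality of Dvoretzky, Kiefer and Wolfowitz [5] with the constant of Massart [10]: the uniform error exceeds $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2}$. Reeve [13] proved the one-sided bound $e^{-2n\varepsilon^2}$ for all $\varepsilon>0$. These are the bounds that Hoeffding [8] gives at a single point.

When $K$ is a distribution function, the non-recursive kernel estimator is a convolution of the empirical distribution function, so it satisfies the same bounds about its mean. This argument fails for (1.1), where each observation has its own bandwidth. What remains is that $F_n$ is an average of independent monotone random functions with values in $[0,1]$. Such averages also arise from cluster samples and as empirical risks of monotone losses.

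The best general bound known to us with exponent $2n\varepsilon^2$ has an extra factor $e$. Nguyen et al. [11] obtained it for identically distributed monotone functions. Bretagnolle [3] obtained the same factor for non-identically distributed indicators; see Périer et al. [12] for the current form. Anton and Tourky [2] treat a wider class of random monotone functions with a different normalization, and Clerico et al. [4] construct variance-adaptive bands by a union bound.

Our main result is that, for independent and identically distributed (i.i.d.) summands, the one-sided probability is at most

$$B_n(\varepsilon)=(1+\varepsilon)\Big(1+\frac1{4n\varepsilon^2}\Big)e^{-2n\varepsilon^2}\qquad(n\ge1,\ 0<\varepsilon<1).\tag{1.2}$$

The prefactor tends to 1 when $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. Thus Hoeffding's inequality holds uniformly over a monotone family at asymptotically no cost. For summands with different laws we prove the same conclusion with a slower rate and an unspecified absolute constant. Some correction is necessary, since Massart's two-sided inequality is false in this setting for $n=1$. We do not decide whether it holds for all large $n$.

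The proof estimates the first and last times at which the average reaches the boundary, by replacing one summand at a time with a constant. This kind of replacement is familiar from the analysis of the Benjamini–Hochberg procedure (Ferreira and Zwinderman [7]). The function $L_\ell$ in Lemma 3.3 and its optimization come from Reeve [13], although his martingale argument is not available here.

Section 2 fixes the setting and gives the counterexample. Section 3 proves (1.2), and Section 4 applies it to (1.1) with slightly randomized bandwidths. Section 5 treats summands with different laws, which covers deterministic bandwidths.

## 2. Random distribution functions

By a *random distribution function* (rdf) we mean a process on the real line whose paths are nondecreasing, right-continuous and $[0,1]$-valued. Its limits at $\pm\infty$ are unrestricted. For independent rdf's $G_1,\dots,G_n$, put

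$$\bar G=n^{-1}\sum_{j=1}^nG_j,\quad \bar F=E\bar G,\quad D_n^+=\sup_x(\bar G(x)-\bar F(x)),\quad D_n=\sup_x|\bar G(x)-\bar F(x)|.$$

The reflection $G(x)\mapsto1-G((-x)-)$ exchanges upper and lower deviations. Each of our bounds for $D_n^+$ therefore gives twice that bound for $D_n$.

**LEMMA 2.1.** *There are independent rdf's $\tilde G_j$, concentrated on $[0,1]$, with $n^{-1}\sum_jE\tilde G_j(x)=x$ on $[0,1]$, for which $D_n^+$ and $D_n$ are at least as large as for the $G_j$. They are i.i.d. if the $G_j$ are.*

PROOF. Regard $G_j$ as a probability measure on $[-\infty,\infty]$. Let $\tilde G_j$ be the distribution function of the image of $dG_j(x)\,dv$, $0\le v\le1$, under

$$(x,v)\mapsto\bar F(x-)+v(\bar F(x)-\bar F(x-)).$$

This map sends $d\bar F(x)\,dv$ to the uniform law. Moreover, $\tilde G_j(\bar F(x)-)\le G_j(x)\le\tilde G_j(\bar F(x))$ for every $x$. □

In the proofs of Sections 3 and 5 we accordingly assume $\bar F(x)=x$ on $[0,1]$.

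**PROPOSITION 2.1.** *There is an rdf with $P(D_1\ge\varepsilon)=1>2e^{-2\varepsilon^2}$ for $\varepsilon=e^{-1/2}$.*

PROOF. Let $V$ have density $2/(v+\varepsilon)$ on $[0,1-\varepsilon]$. By an independent fair coin, let $W$ equal $V$ or $1-V$. Let $G_1$ put mass $V+\varepsilon$ at $W$ and spread its remaining mass uniformly over $[1-\varepsilon,\varepsilon]$. Then $EG_1$ is uniform on $[0,1]$.

If $W=V$, then $G_1(W)-W=\varepsilon$. If $W=1-V$, then $W-G_1(W-)=\varepsilon$. Finally, $2e^{-2/e}<0.96$. □

## 3. The inequality for identically distributed summands

We begin with two inequalities for passage times. Let $H_1,\dots,H_m$ be independent rdf's with means $\mu_1,\dots,\mu_m$, and let $b$ be continuous on a compact interval $J$. By upper semicontinuity, the set

$$\{x\in J:H_1(x)+\dots+H_m(x)\ge b(x)\}$$

is closed. When it is nonempty, let $\tau$ and $\sigma$ be its smallest and largest points. Let $\sigma^j$ be the value of $\sigma$ when $H_j$ is replaced by the constant 1, and $\tau^j$ the value of $\tau$ when $H_j$ is replaced by 0. For any such passage time we write

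$$\mathcal E[f(\sigma)]=E[f(\sigma);\ \sigma\text{ exists}].$$

**LEMMA 3.1.** *Let $\chi$ and $\psi$ be bounded and nonnegative on $J$, with $\chi$ nondecreasing and $\psi$ nonincreasing. Then*

$$\mathcal E[\chi(\sigma)b(\sigma)]\le\sum_{j=1}^m\mathcal E[\chi(\sigma^j)\mu_j(\sigma^j)],\tag{3.1}$$

$$\sum_{j=1}^m\mathcal E[\psi(\tau^j)(1-\mu_j(\tau^j))]\le\mathcal E[\psi(\tau)(m-b(\tau))].\tag{3.2}$$

PROOF. If $\sigma$ exists, then $\sigma^j$ exists and $\sigma\le\sigma^j$. Hence

$$\chi(\sigma)b(\sigma)\le\sum_j\chi(\sigma)H_j(\sigma)\le\sum_j\chi(\sigma^j)H_j(\sigma^j).$$

Since $\sigma^j$ is independent of $H_j$, taking expectations gives (3.1).

Likewise, if $\tau^j$ exists, then $\tau$ exists and $\tau\le\tau^j$. Thus $\psi(\tau^j)(1-H_j(\tau^j))\le\psi(\tau)(1-H_j(\tau))$. Taking expectations and summing gives (3.2). □

Let $\mathrm{kl}(p,x)=p\log\frac px+(1-p)\log\frac{1-p}{1-x}$, with the value $\infty$ for $p>1$, and put

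$$I(\varepsilon)=\inf_{0<x\le1-\varepsilon}\mathrm{kl}(x+\varepsilon,x).$$

By a known refinement of Pinsker's inequality (Fedotov et al. [6]),

$$I(\varepsilon)\ge2\varepsilon^2+\tfrac49\varepsilon^4.\tag{3.3}$$

For the rest of this section, $0<\varepsilon<1$ is fixed.

**LEMMA 3.2.** *The infimum $I(\varepsilon)$ is attained at some $a\in(0,1-\varepsilon)$. With $p=a+\varepsilon$,*

$$\log\frac{p(1-a)}{a(1-p)}=\frac{\varepsilon}{a(1-a)}\qquad\text{and}\qquad1-p<a<\frac12.\tag{3.4}$$

PROOF. The function being minimized tends to $\infty$ at 0, and its derivative tends to $\infty$ at $1-\varepsilon$. So it has an interior minimizer, and the equation in (3.4) says that the derivative vanishes there.

That equation also says that the average of $1/(s(1-s))$ over $[a,p]$ equals its value at $a$. The average would be larger if $a\ge1/2$, and smaller if $p\le1-a$. □

Now let $G_1,G_2,\dots$ be i.i.d. with mean $x$ on $[0,1]$. Take $J=[0,1-\varepsilon]$ and $b(x)=n(x+\varepsilon)$. The passage times of $G_1+\dots+G_n$ exist exactly when $D_n^+\ge\varepsilon$.

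**LEMMA 3.3.** *The last passage time $\sigma$ of $G_1+\dots+G_n$ satisfies*

$$\mathcal E[\sigma+\varepsilon]\le e^{-nI(\varepsilon)}\Big(p+\frac{(1-a)(1-p)^2}{n\varepsilon^2}\Big).$$

PROOF. For $\ell\ge0$, replace $G_1$ by the constant 1. Independently replace each of $G_2,\dots,G_n$ by 1 with probability $\ell/(1+\ell)$. Let $\mathcal E_\ell$ refer to this system. Its last $n-1$ summands have mean $\nu_\ell(x)=(x+\ell)/(1+\ell)$. By (3.1) with $\chi=1$,

$$\mathcal E[\sigma+\varepsilon]\le\mathcal E_0[\sigma].\tag{3.5}$$

For a fixed bounded $f$, differentiating the replacement probabilities gives

$$(1+\ell)\frac d{d\ell}\mathcal E_\ell[f(\sigma)]=\sum_{j=2}^n\big(\mathcal E_\ell[f(\sigma^j)]-\mathcal E_\ell[f(\sigma)]\big).$$

Suppose that $f=\chi\nu_\ell$, with $\chi$ as in Lemma 3.1. By (3.1), the right side is then at least $\mathcal E_\ell[\{\chi\,(b-1-(n-1)\nu_\ell)\}(\sigma)]$. We also have $(1+\ell)\partial_\ell\nu_\ell=1-\nu_\ell$. Put

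$$r_\ell(x)=\frac{n\nu_\ell(x)-b(x)}{x+\ell}=\frac n{1+\ell}-\frac{n(x+\varepsilon)}{x+\ell}.$$

Let $\chi_\ell$ be a family of bounded functions with a bounded derivative in $\ell$, locally in $\ell>0$. The product rule gives

$$(1+\ell)\frac d{d\ell}\mathcal E_\ell[(\chi_\ell\nu_\ell)(\sigma)]\ge\mathcal E_\ell[(\sigma+\ell)(\partial_\ell\chi_\ell-r_\ell\chi_\ell)(\sigma)]\tag{3.6}$$

at every $\ell>0$ for which $\chi_\ell$ is nonnegative and nondecreasing. We use (3.6) twice.

First put

$$L_\ell(x)=\exp\int_0^\ell r_s(x)\,ds=(1+\ell)^n\Big(\frac x{x+\ell}\Big)^{n(x+\varepsilon)},\qquad L^*_\ell(x)=\sup_{0\le z\le x}L_\ell(z).$$

For $s\le\varepsilon$, the function $r_s$ is nondecreasing in $x$, so $L_s^*=L_s$. For $s\ge\varepsilon$, it is nonincreasing in $x$. In either case,

$$L^*_{\ell'}\ge L^*_\ell\exp\int_\ell^{\ell'}r_s\,ds$$

for all $\ell'>\ell>0$ with $\ell'$ close enough to $\ell$.

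Apply (3.6) to the right side, viewed as a family in $\ell'$, at $\ell'=\ell$. It shows that the continuous function $\ell\mapsto\mathcal E_\ell[(L^*_\ell\nu_\ell)(\sigma)]$ has a nonnegative lower right derivative. This function is therefore nondecreasing, and it tends to $\mathcal E_0[\sigma]$ as $\ell\downarrow0$. Hence

$$\mathcal E_0[\sigma]\le g(\ell)\sup_JL_\ell,\qquad\text{where }g(\ell)=\mathcal E_\ell[\nu_\ell(\sigma)].\tag{3.7}$$

Next take $\chi_\ell=1$ in (3.6). Since $b-n\nu_\ell=n(\varepsilon-\ell+\ell\nu_\ell)$, we get

$$(1+\ell)g'(\ell)\ge n(\varepsilon-\ell+\ell g(\ell))\qquad(\ell\ge\varepsilon).$$

The function

$$\bar g(\ell)=1-\frac\varepsilon\ell+\frac{\varepsilon(1+\ell)}{n\ell^3}$$

satisfies the reverse inequality, because $\bar g'(\ell)\le\varepsilon/\ell^2$. Thus $d=g-\bar g$ satisfies $(1+\ell)d'\ge n\ell d$. A positive value of $d$ would force exponential growth, whereas $d$ is bounded on $[\varepsilon,\infty)$. So $g\le\bar g$ there.

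Now choose $\ell=\varepsilon/(1-p)$. Then

$$1+\ell=\frac{1-a}{1-p},\qquad a+\ell=\frac{p(1-a)}{1-p},\qquad\bar g(\ell)=p+\frac{(1-a)(1-p)^2}{n\varepsilon^2},$$

and $L_\ell(a)=e^{-nI(\varepsilon)}$. By (3.5) and (3.7), it remains to show that $a$ minimizes $\Lambda(x)=(x+\varepsilon)\log(1+\ell/x)$.

By (3.4), $\Lambda'(a)=0$. The function

$$\frac\ell{\log(1+\ell/x)}=\int_0^1x^{1-s}(x+\ell)^s\,ds$$

is concave in $x$. Hence $\Lambda(a)/\log(1+\ell/x)-(x+\varepsilon)$ is concave. It vanishes at $a$ together with its derivative, so it is nonpositive. This is the required inequality $\Lambda(a)\le\Lambda(x)$. □

To treat the first passage time, we enlarge the sample while keeping the boundary fixed.

**LEMMA 3.4.** *The first passage time $\tau$ of $G_1+\dots+G_n$ satisfies*

$$\mathcal E[1-\tau-\varepsilon]\le e^{-nI(\varepsilon)}\Big(1-a+\frac{a^2p}{n\varepsilon^2}\Big).$$

PROOF. Let $\tau_k$ be the first passage time of $G_1+\dots+G_{n+k}$. Put $t=n\varepsilon$ and $y=1/(1-x)\in[1,1/\varepsilon]$. For $s\ge0$, define the nonnegative function

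$$\rho_s(x)=\frac{n+s-b(x)}{(n+s)(1-x)}=\frac{n+(s-t)y}{n+s}.$$

Since the summands are i.i.d., (3.2) becomes

$$\mathcal E[(1-\tau_{k-1})\psi(\tau_{k-1})]\le\mathcal E[(1-\tau_k)(\psi\rho_k)(\tau_k)]\qquad(k\ge1).\tag{3.8}$$

Let $\Pi_k=\rho_0\rho_1\cdots\rho_k$ and $\psi_k(x)=\sup_{x\le z\le1-\varepsilon}\Pi_k(z)$. For $k\le t$, all factors of $\Pi_k$ are nonincreasing, so $\psi_k=\Pi_k$. For $k>t$, the factor $\rho_k$ is increasing. In either case $\psi_{k-1}\rho_k\le\psi_k$. Since $(1-x)\psi_0(x)=1-x-\varepsilon$, iterating (3.8) gives, for every integer $m\ge0$,

$$\mathcal E[1-\tau-\varepsilon]\le c_m\sup_J\Pi_m,\qquad\text{where }c_m=\mathcal E[1-\tau_m].\tag{3.9}$$

Taking $\psi=1$ in (3.8) gives

$$(n+k)c_{k-1}\le nc_k+k-t\qquad(k\ge t).$$

The sequence $\bar c_{k-1}=1-t/k+tn/k^3$ satisfies the reverse inequality, because $\bar c_k-\bar c_{k-1}\le t/k^2$. So the bounded sequence $d_k=c_k-\bar c_k$ satisfies $d_k\ge(1+k/n)d_{k-1}$. It follows that $d_{k-1}\le0$ for all $k\ge t$.

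Put $\kappa=t/a$, and choose the integer $m$ with $m<\kappa\le m+1$. Then

$$c_m\le1-\frac t\kappa+\frac t{\kappa^2}+\frac{tn}{\kappa^3}=1-a+\frac{a^2p}{n\varepsilon^2}.$$

By (3.9), it remains to prove $\Pi_m(x)\le e^{-nI(\varepsilon)}$. We may assume $x<1-\varepsilon$, since $\Pi_m(1-\varepsilon)=0$.

The function $\gamma(s)=\log\rho_s(x)$ is increasing and concave. The trapezoid inequality on $[0,m]$ and monotonicity on $[m,\kappa]$ give

$$\log\Pi_m(x)\le\int_0^\kappa\gamma(s)\,ds+\frac{\gamma(0)+|\gamma(m)|}2.\tag{3.10}$$

We claim that the last term is nonpositive. This is clear if $\gamma(m)\le0$. Otherwise it suffices to check that $\rho_0\rho_\kappa\le1$. We have

$$\rho_0\rho_\kappa=p^{-1}(1-\varepsilon y)\{a+\varepsilon(1-a)y\}.$$

This concave quadratic in $y$ is at most 1 at $y=1$. Its derivative there is $p^{-1}\varepsilon\{1-2a-2\varepsilon(1-a)\}$. This is negative, because (3.4) gives $1-2a<\varepsilon$ and $2(1-a)>1$. The claim follows.

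The integral in (3.10) is a concave function of $y$. Since $n+\kappa=np/a$, its derivative with respect to $x$ at $x=a$ is

$$-n\log\frac{p(1-a)}{a(1-p)}+\frac{n\varepsilon}{a(1-a)}=0.$$

So the integral is largest at $x=a$. At that point, $\gamma(s)$ is the derivative of $(n+s)\,\mathrm{kl}(np/(n+s),a)$ with respect to $s$. This expression equals $nI(\varepsilon)$ at $s=0$ and vanishes at $s=\kappa$. The largest value of the integral is therefore $-nI(\varepsilon)$. □

Combining the two lemmas gives the main result.

**THEOREM 3.1.** *Let $G_1,\dots,G_n$ be i.i.d. rdf's. For every $n\ge1$ and $0<\varepsilon<1$,*

$$P(D_n^+\ge\varepsilon)\le(1+\varepsilon)\Big(1+\frac1{4n\varepsilon^2}\Big)e^{-nI(\varepsilon)}\le B_n(\varepsilon),$$

*and $P(D_n\ge\varepsilon)\le2B_n(\varepsilon)$.*

PROOF. On the event $\{D_n^+\ge\varepsilon\}$ we have $\tau\le\sigma$, and hence

$$1\le(\sigma+\varepsilon)+(1-\tau-\varepsilon).$$

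Take expectations on this event and apply Lemmas 3.3 and 3.4. We have $p+1-a=1+\varepsilon$. By (3.4), also $(1-a)(1-p)^2+a^2p\le(1+\varepsilon)/4$. This proves the first inequality. The others follow from (3.3) and reflection. □

**REMARK 3.1.** (i) Put $\lambda=\sqrt n\,\varepsilon$. For fixed $\lambda$, the bound tends to $(1+1/(4\lambda^2))e^{-2\lambda^2}$ as $n\to\infty$. For the empirical distribution function of a continuous law, the probability itself tends to $e^{-2\lambda^2}$. So neither the exponent 2 nor the leading constant 1 can be improved.

(ii) If $n\varepsilon^3\ge5/2$, then $\varepsilon+1/(4n\varepsilon^2)\le\frac49n\varepsilon^4$. In this range, (3.3) gives $P(D_n^+\ge\varepsilon)\le e^{-2n\varepsilon^2}$ with no correction.

## 4. Confidence bands for recursive estimators

The summands of (1.1) have different laws. A small randomization of the bandwidths brings the estimator within the scope of Theorem 3.1.

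Let $K$ be a distribution function and $h$ a positive measurable function on $(0,\infty)$. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit Poisson process independent of the data. Define $F_n$ by (1.1) with $h_n=h(\Gamma_n)$. The recursion then stores one additional number, and $\Gamma_n/n\to1$ almost surely. Put

$$\tilde F_n(x)=\frac1{\Gamma_{n+1}}\int_0^{\Gamma_{n+1}}\!\!\int F(x-h(s)z)\,dK(z)\,ds.$$

**THEOREM 4.1.** *For this estimator, every $F$, every $n\ge1$ and $0<\varepsilon<1$,*

$$P\Big(\sup_x|F_n(x)-\tilde F_n(x)|\ge\varepsilon\Big)\le2B_n(\varepsilon).$$

PROOF. Given $\Gamma_{n+1}$, the times $\Gamma_1,\dots,\Gamma_n$ are distributed as the order statistics of independent uniform variables $U_1,\dots,U_n$ on $[0,\Gamma_{n+1}]$. The $X_j$ are i.i.d. and independent of these times. Conditionally, $F_n$ therefore has the law of the average of the i.i.d. rdf's $K((x-X_j)/h(U_j))$, whose mean is $\tilde F_n$. Apply Theorem 3.1. □

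**COROLLARY 4.1.** *Suppose in addition that $F$ has a density with Lipschitz constant $L$, and that $K$ has mean zero and finite variance $v$. Let $h(s)=s^{-\alpha}$ with $0<\alpha<1/2$. Then, with probability at least $1-2B_n(\varepsilon)$,*

$$\sup_x|F_n(x)-F(x)|<\varepsilon+\frac{Lv}{2(1-2\alpha)}\Gamma_{n+1}^{-2\alpha}.$$

PROOF. Taylor's formula gives $|\int F(x-hz)\,dK(z)-F(x)|\le Lvh^2/2$. Average this bound over $h=h(s)$ and use Theorem 4.1. □

For $1/4<\alpha<1/2$, the bias allowance is $o(n^{-1/2})$ almost surely. This is the range of exponents chosen in [9] for second-order kernels.

As a numerical comparison, take $n=1000$ and confidence level 95%. Massart's inequality gives $\varepsilon\approx0.0429$ for the empirical distribution function. Theorem 4.1 gives $\varepsilon\approx0.0439$, whereas the bound with the factor $e$ gives $\varepsilon\approx0.0484$.

## 5. Summands with different laws

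In this section $G_1,\dots,G_n$ are independent rdf's with arbitrary laws. This includes (1.1) with any distribution function $K$ and any deterministic bandwidths.

For a closed interval $J\subset[0,1]$, put $M_J=\sup_{x\in J}n(\bar G(x)-x)$. Let $M_J^*$ be the same quantity for the empirical distribution function of $n$ independent uniform variables. We use two known bounds, for which see Reeve [13, Theorem 1 and Lemma 8]. For $\eta>0$,

$$P(M_J^*>n\eta)\le\exp\Big(-n\inf_{x\in J}\mathrm{kl}(x+\eta,x)\Big),\tag{5.1}$$

and, for $0<x\le1-\eta$,

$$\mathrm{kl}(x+\eta,x)\ge\frac{\eta^2}{2(x+\eta/3)(1-x-\eta/3)}.\tag{5.2}$$

The next lemma is Bretagnolle's comparison [3] combined with Jensen's inequality. We include a proof because we need it on subintervals.

**LEMMA 5.1.** *For every nonnegative nondecreasing $w$,*

$$\int w(u)P(M_J\ge u)\,du\le\int w(u)P(M_J^*\ge u)\,du.\tag{5.3}$$

*If $P(M_J^*>u)\le e^{-Q(u)}$ for $u\ge0$, where $Q$ is differentiable, strictly increasing and convex with $Q(0)=0$, then*

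$$P(M_J\ge t)\le e^{1-Q(t)}\qquad(t>0).\tag{5.4}$$

PROOF. For (5.3), it suffices to compare $E(M_J-s)_+$ and $E(M^*_J-s)_+$. By monotone convergence, we may replace $J$ by a finite set.

Given the $G_j$, draw $Y_j$ independently from $G_j$. By Jensen's inequality, replacing $G_j(x)$ by $1\{Y_j\le x\}$ cannot decrease $E(M_J-s)_+$.

Now condition on all but two of the $Y_j$, and call these two $Y$ and $Y'$. Let $R(y)$ be the maximum over $x\in J$, $x\ge y$, of the count of the other points in $[0,x]$ minus $nx$, with $\max\emptyset=-\infty$. Then

$$M_J=\max\{R(0),\ 1+\max(R(Y),R(Y')),\ 2+\min(R(Y),R(Y'))\}.$$

Write $(M_J-s)_+=\int_s^{s+1}\sum_{i\ge0}1\{M_J>u+i\}\,du$. For fixed $u$, take $v\in[R(0),R(0)+1)$ with $v-u$ an integer. Put $A=\{R>v-1\}$ and $B=\{v-2<R\le v-1\}$. Only the levels $v$ and $v+1$ can give random terms. Up to a constant, the sum is therefore one of

$$0,\qquad1_A(Y)1_A(Y'),\qquad1_A(Y)+1_A(Y')+1_B(Y)1_B(Y').$$

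Replacing the laws of $Y$ and $Y'$ by their average does not decrease the expectation of any of these. Repeated averaging makes all the laws converge to the uniform law, which proves (5.3).

For (5.4), use $P(M_J\ge t)\le E(M_J^*-s)_+/(t-s)$ with $s=t-1/Q'(t)$, and bound $Q$ below by its tangent at $t$. □

We now use (3.1) to remove the factor $e$ asymptotically.

**THEOREM 5.1.** *There is an absolute constant $C$ such that, for all $n$, all independent rdf's $G_1,\dots,G_n$ and all $\lambda\ge1$,*

$$P(\sqrt n\,D_n^+\ge\lambda)\le(1+C\lambda^{-1/3})e^{-2\lambda^2}.$$

PROOF. Put $\varepsilon=\lambda/\sqrt n$, $t=n\varepsilon$, $q=e^{-2\lambda^2}$ and $\delta=\lambda^{-2/3}$. By (3.3), (5.1) and (5.4), the probability is at most $q\exp(1-\frac49n\varepsilon^4)$. We may therefore assume that $\lambda$ is large and that $n\varepsilon^4<9/4$. Then $n>4\lambda^4/9$, so

$$\varepsilon\le\delta\qquad\text{and}\qquad e^{-2n\delta^2}\le\delta q.\tag{5.5}$$

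If $|x-1/2|\ge\delta$, then $\mathrm{kl}(x+\eta,x)\ge(2+\delta^2)\eta^2$. This follows from (5.2) for $\eta\le3\delta/2$, and from (3.3) for larger $\eta$. By (5.1) and (5.4), the two intervals where $|x-1/2|\ge\delta$ contribute at most $2eq\exp(-\lambda^{2/3})$.

It remains to treat $J=[x_0,x_0+2\delta]$, where $x_0=1/2-\delta$. Write $M=M_J$, $T(u)=P(M\ge u)$ and $\mu_j=EG_j$. Let $\sigma_u$ be the last passage time in $J$ over the boundary $nx+u=\sum_j\mu_j(x)+u$. Put $S(u)=\mathcal E[\sigma_u-x_0]$, so that $0\le S\le2\delta T$. By (3.1),

$$uT(u)\le\sum_j\big(\mathcal E[\mu_j(\sigma_u^j)]-\mathcal E[\mu_j(\sigma_u)]\big).$$

Replacing $G_j$ by 1 raises the sum on $J$ by at most $1-G_j(x_0)$. In particular, $\sigma_u^j\le\sigma_{u-1}$ whenever $\sigma_u^j$ exists. Splitting $\mu_j$ into $\mu_j(x_0)$ and $\mu_j-\mu_j(x_0)$ gives

$$uT(u)\le\sum_j\mu_j(x_0)P\big(M<u\le M+1-G_j(x_0)\big)+n\big(S(u-1)-S(u)\big).\tag{5.6}$$

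Set

$$s=t(1-\lambda^{-5/3}),\qquad\theta=\frac{4s}{n(1+4\delta)(1+12\delta)},\qquad\varphi(u)=e^{\theta(u-t)}\frac{(u-s)_+}{t-s}.$$

The function $\varphi$ is convex and nondecreasing, with $\varphi(t)=1$. Hence $\varphi(u)-\varphi(u-1)\le\varphi'(u)$. Multiply (5.6) by $\varphi(u-1)$ and integrate over $u\le t$. With $V=\sum_j\mu_j(x_0)(1-G_j(x_0))$, we obtain

$$s\int_s^t(\varphi-\varphi')T\,du\le E[V\varphi(M);M<t]+2n\delta\int_s^t\varphi'T\,du.$$

The variable $V$ is a sum of $n$ independent $[0,1]$-valued terms, and $EV\le n/4$. Hoeffding's inequality [8] gives $P(V>n/4+n\delta)\le e^{-2n\delta^2}$. By (5.5),

$$E[V\varphi(M);M<t]\le n\Big(\frac14+\delta\Big)\Big(\int_s^t\varphi'T\,du-T(t)\Big)+n\delta q.$$

Combining the last two displays and using $s/n\le\delta$ gives

$$T(t)\le(1+12\delta)\int_s^t(\varphi'-\theta\varphi)T\,du+4\delta q.$$

On $(s,t)$ we have $\varphi'-\theta\varphi=e^{\theta(u-t)}/(t-s)$. Extend this function by zero to the left of $s$ and by $1/(t-s)$ to the right of $t$, and apply (5.3). For $u>0$,

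$$P(M_J^*>u)\le e^{-2u^2/n}\le qe^{-4\varepsilon(u-t)}.$$

Since $\theta\le4\varepsilon$, it follows that

$$T(t)\le(1+12\delta)\,q\Big\{e^{(4\varepsilon-\theta)(t-s)}+\frac1{4\varepsilon(t-s)}\Big\}+4\delta q.$$

Here $\varepsilon(t-s)=\lambda^{1/3}$ and $4\varepsilon-\theta=O(\varepsilon\delta)$. The right side is therefore $q(1+O(\lambda^{-1/3}))$, with an absolute implied constant. □

Finally, let $C_n$ be the smallest constant such that

$$P(\sqrt n\,D_n\ge\lambda)\le C_ne^{-2\lambda^2}$$

for all $\lambda>0$ and all independent rdf's $G_1,\dots,G_n$.

**COROLLARY 5.1.** *We have $C_1\ge e^{2/e}>2$ and $\lim_{n\to\infty}C_n=2$.*

PROOF. The first assertion is Proposition 2.1. For a Brownian bridge $\beta$, Kolmogorov's formula shows that $e^{2\lambda^2}P(\sup|\beta|\ge\lambda)$ is at most 2 and tends to 2 as $\lambda\to\infty$. The uniform empirical distribution function therefore gives $\liminf C_n\ge2$.

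Suppose that $\limsup C_n>2$. Then, for some $\eta>0$ and infinitely many $n$, there are rdf's and numbers $\lambda_n$ with

$$P(\sqrt n\,D_n\ge\lambda_n)\ge(2+\eta)e^{-2\lambda_n^2}.$$

By Theorem 5.1 the $\lambda_n$ are bounded, so we may assume $\lambda_n\to\lambda$.

For $x<y$, we have $n^{-1}\sum_jE(G_j(y)-G_j(x))^2\le y-x$. By monotonicity of the paths, the $L^2$ bracketing number at scale $r$ is thus at most $\lceil r^{-2}\rceil$, uniformly in $n$. The normalized summands are bounded by $n^{-1/2}$, and the covariance functions are equicontinuous. By the bracketing central limit theorem [14, Theorem 2.11.9], a subsequence of $\sqrt n(\bar G-\bar F)$ converges weakly in the uniform norm to a continuous centered Gaussian process $Z$.

For bounded measurable $f$, Jensen's inequality gives

$$n^{-1}\sum_j\mathrm{Var}\Big(\int f\,dG_j\Big)\le\int_0^1f^2\,dx-\Big(\int_0^1f\,dx\Big)^2.$$

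So the covariance of $\beta$ minus that of $Z$ is positive semidefinite. By Anderson's inequality [1], every symmetric convex Borel set has at least as much probability under $Z$ as under $\beta$. Hence

$$(2+\eta)e^{-2\lambda^2}\le P(\sup|Z|\ge\lambda)\le P(\sup|\beta|\ge\lambda)\le2e^{-2\lambda^2},$$

which is a contradiction. □
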